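# The "Wp" Smoother under a Vanishing Penalty: Corners, Jumps and Iterated Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The "Wp" smoother of Mächler (1995) fits a curve with at most $n_w$ inflection points and penalizes relative change of curvature with a weight $\lambda$. It was introduced with the assertion that it remains smooth as $\lambda\to0$. We study this limit for squared error loss and fixed data. For every $n_w$, and almost all data that no such curve interpolates, no limit of the smoother is continuously differentiable.

For almost all of these data we find the limit explicitly if $n_w=0$. For $n_w\ge1$ we do so under an isolation condition on the inflections of the least squares fit. In these cases the limit is piecewise linear, and it jumps at each inflection point, halfway between two design points. The corners arise in a cascade, each forcing the next. Except for a final remainder, the corners of round $q$ have a universal shape and a width of order $1/\log\cdots\log(1/\lambda)$, with $q$ logarithms.

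*AMS subject classifications.* Primary 62G08; secondary 34E15, 41A29, 65D10.
*Key words and phrases.* Roughness penalty; Inflection point; Convex regression; Liouville equation; Blow-up.

## 1 Introduction

A smoothing spline interpolates the data when its smoothing parameter tends to zero. A curve with few inflection points usually cannot do so, and one may hope that it is safe from undersmoothing altogether. Mächler (1995, Sections 3 and 4) asserts this, without proof, for the "Wp" smoother. The limit $\lambda\to0$ is said to exist and to be a smooth best fitting curve, and $\lambda$ is therefore treated as a secondary parameter.

We ask which curve this limit is. The fitted values converge to a restricted least squares fit. But many curves of the permitted shape may pass through these values, often including very smooth ones, and the question is which of them the penalty selects.

Two examples, both with $x_i=i$, show the answer. Let $n_w=0$ and $n=2Q+3\ge5$. For $y_i=i^2$ the smoother is the parabola, whatever $\lambda$ is. Now change only $y_1$, from $1$ to $-2$. The limit becomes a polygon with $Q$ corners, spread over the whole range of the data. At the $q$-th corner, the second derivative grows like the $q$-fold iterated logarithm of $1/\lambda$. Secondly, let $n_w=1$ and $y=(0,1,0,5,4,5)$. The limit is a step function, with a jump from $1/3$ to $14/3$ at $x=3.5$.

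Unpenalized least squares under such shape restrictions goes back to Hildreth (1954); see Mammen (1991) for piecewise convex fits and Feng et al. (2022) for S-shaped ones. Ramsay (1998) uses the analogue of the Wp penalty for monotone curves. Debarre et al. (2022) describe the piecewise linear interpolants with fewest knots, and the pairing of knots in Section 3 is of the kind found there. In their work, however, corners are promoted by a total variation penalty. Here they are produced by a penalty designed for smoothness. Our proofs borrow two standard devices from the blow-up theory of Liouville equations (see Brezis and Merle, 1991): rescaling at a point of concentration, and an identity of the type of Pohozaev (1965). We know of no earlier analysis of the limit considered here.

**The Wp Smoother.** Fix $x_1<\dots<x_n$ and $0\le n_w\le n-3$. Let $\mathcal F$ consist of the functions on $[x_1,x_n]$ with
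$$f''=p\,e^{h},\qquad p(x)=\pm(x-w_1)\cdots(x-w_K),$$
where $K\le n_w$, $w_j\in[x_1,x_n]$ and $h'\in L^2$. The smoother $f_\lambda$ is any minimizer over $\mathcal F$ of
$$J_\lambda[f]=\tfrac12\sum_{i=1}^n\big(y_i-f(x_i)\big)^2+\lambda R[f],\qquad R[f]=\int_{x_1}^{x_n}h'^2 .$$
The sign and the zeros of $p$ are thus optimized too. From now on $p$, $h$ and $g=f_\lambda''$ refer to $f_\lambda$, and limits are for $\lambda\to0$.

**Best Fitting Values.** Put $I_i=[x_i,x_{i+1}]$ and $\Delta_i=x_{i+1}-x_i$. The slope changes of a vector $\vartheta$ are
$$d_i(\vartheta)=\frac{\vartheta_{i+1}-\vartheta_i}{\Delta_i}-\frac{\vartheta_i-\vartheta_{i-1}}{\Delta_{i-1}},\qquad 2\le i\le n-1 .$$
Let $B_i$ be the piecewise linear hat function with $B_i(x_j)=\delta_{ij}$. For the values of a $C^1$ function whose second derivative is a finite measure, we have
$$d_i(f)=\int B_i\,df'=f'(\xi_i)-f'(\xi_{i-1}),\tag{1}$$
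with points $\xi_i$ interior to $I_i$.

Let $\mathcal C$ be the set of vectors whose slope changes switch sign at most $n_w$ times, zeros being ignored. For a point $\theta\in\mathcal C$ nearest to $y$, put
$$d_i=d_i(\theta),\qquad \Lambda(x)=-\tfrac12\sum_{i=1}^n(x-x_i)_+(y_i-\theta_i),\qquad \Lambda_i=\Lambda(x_i).$$
We call $y$ *regular* if $\theta$ is unique and $\Lambda_i\ne0$ whenever $d_i=0$.

Section 2 shows that smoothness is lost for every $n_w$. Section 3 gives the form of the limit and the speed at which it is approached. Three lemmas are proved in the appendices.

## 2 Loss of Smoothness

**Theorem 1.** *Let $y$ be regular.*

(i) *If $y\in\mathcal C$, every sequence $\lambda\to0$ has a subsequence along which $f_\lambda$ converges in $C^2$ to an interpolant with the least penalty in $\mathcal F$.*

(ii) *If $y\notin\mathcal C$, there is no sequence $\lambda\to0$ along which $f_\lambda$ converges pointwise to a function in $C^1[x_1,x_n]$.*

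So for almost all data, a smooth limit occurs only if it interpolates. We need the following facts, which are proved in Appendix A.

**Lemma 2.** *Lebesgue almost every $y$ is regular. For regular $y$ the following hold.*

(i) *Not all $d_i$ vanish. If $d_i\neq0$, then $\Lambda_i=0$. If $d_i=0$, then $\Lambda_i$ has the sign of any nonzero neighbour $d_{i\pm1}$.*

(ii) *For small $\lambda$ a minimizer exists, and $f_\lambda(x_i)\to\theta_i$.*

(iii) *With $L(x)=-\frac1{2\lambda}\sum_i(x-x_i)_+(y_i-f_\lambda(x_i))$, we have $\lambda L\to\Lambda$ uniformly, and*
$$h''=Lg,\qquad h'(x_1)=h'(x_n)=L(x_1)=L(x_n)=0.\tag{2}$$

(iv) *Let $|Lp|\le A$ on $[u,v]$, and let $h\ge-\log A$ somewhere in $[u,v]$. Suppose that at each of the two ends, $h\ge-\log A$ or $h'=0$. Then $h\ge-\log A-(v-u)$ on $[u,v]$. In particular,*
$$h\ge\log\lambda-O(1)\quad\text{on }[x_1,x_n].\tag{3}$$

Equation (2) is the case $\nu=2$, $k=1$ of Mächler's Corollary 6.

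**Proof of Theorem 1:** (i): By regularity, no $d_i(y)$ is zero. Appendix A shows that an interpolant $f^*\in\mathcal F$ then exists. Every such $f^*$ satisfies $R[f_\lambda]\le R[f^*]$. The claim follows from Lemma 2(ii) and the compactness statement in Appendix A.

(ii): Suppose that $f_\lambda\to f\in C^1$, and put $T=\log(1/\lambda)$. Along a subsequence $p$ tends to a polynomial $p_0$ of the same form. The design points and the zeros of $p_0$ cut $(x_1,x_n)$ into open *cells*. On each cell $f$ is convex or concave, according to the sign of $p_0$. Hence $\mu=df'$ is a finite signed measure without atoms, and $\int B_i\,d\mu=d_i$.

For bounded $\chi$ and small $|\epsilon|$, the measure $(1+\epsilon\chi)\mu$ has the sign pattern of $p_0$. By (1) it defines a vector in $\mathcal C$. The optimality of $\theta$ and formula (7) of Appendix A give $\int\Lambda\chi\,d\mu=0$. So $\Lambda=0$ $\mu$-almost everywhere. As $\mu$ has no atoms, it puts no mass on the union $N$ of those $I_i$ on which $\Lambda\not\equiv0$. This union is not empty, because $y\ne\theta$.

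For a closed set $S$, consider the gaps of $N\cup S$ with one end in $N$ and the other in $S$. Let $\operatorname{cap}(S)$ be the sum of their reciprocal lengths, or $\infty$ if $S$ meets $N$. Let $S$ be the support of $\mu$, and $S^*$ the finite set of barycentres of $\mu$ on the cells that carry mass. Each barycentre lies strictly between two points of $S$ in the closure of its cell. Therefore
$$\operatorname{cap}(S^*)<\operatorname{cap}(S).\tag{4}$$

*Upper bound.* Let $U$ be the closed $\eta$-neighbourhood of $S^*$, with $\eta$ small. Choose a smooth $k$ such that $p_0e^k$ is constant on each component of $U$, and has there the mass of $\mu$ on the corresponding cell. Choose a piecewise linear $\phi$ that equals $-1$ on $N$, equals $0$ on $U$, and is negative elsewhere. We can make $\int\phi'^2$ tend to $\operatorname{cap}(S^*)$ as $\eta\to0$.

By dominated convergence, $\int B_ip_0e^{k+T\phi}\to d_i$. If $d_i=0$, then $B_i$ is supported in $N$, and the integral is $O(\lambda)$. If $d_i\ne0$, then $B_i$ is positive on a component of $U$. The functions $B_ip_0$ with $d_i\neq0$ are therefore linearly independent on $U$. So we can make their integrals exactly $d_i$ by adding to $e^{k+T\phi}$ a function that is supported inside $U$ and tends to zero in $C^1$.

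This gives $\tilde f\in\mathcal F$ with $\tilde f(x_i)=\theta_i+O(\lambda)$ and $R[\tilde f]=T^2\int\phi'^2+O(T)$. No member of $\mathcal F$ fits better than $\theta$. Hence $J_\lambda[f_\lambda]\le J_\lambda[\tilde f]$ implies
$$\limsup R[f_\lambda]/T^2\le\operatorname{cap}(S^*).$$

*Lower bound.* Let $\zeta\ge0$ be smooth, with support in an interval where $\Lambda p_0\ne0$. By (2) and the bound just proved, $\int Lg\zeta=-\int h'\zeta'=O(T)$. Hence $\int e^h\zeta=O(\lambda T)$.

Together with (3), this shows that $h/T$ is bounded in $H^1$. Along a subsequence it has a uniform limit $\varphi$, and $\varphi\le-1$ on $N$. If $\varphi(x)<0$, then $g\to0$ uniformly near $x$, so that $x\notin S$. Thus $\varphi\ge0$ on $S$, and
$$\liminf R[f_\lambda]/T^2\ge\int\varphi'^2\ge\operatorname{cap}(S).$$
The two bounds contradict (4). ∎

## 3 Form and Speed of the Limit

Let $y\notin\mathcal C$ be regular. A *run* is a maximal set $\{i,\dots,j\}$ of consecutive indices with nonzero slope changes. Its *window* is $(x_{i-1},x_{j+1})$. Its left end is *open* if $i=2$, and its right end is open if $j=n-1$. Other ends are *closed*. Since $\Lambda\not\equiv0$, some $d_i$ vanishes, so every run has a closed end.

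A *step* is a run $\{j,j+1\}$ with two closed ends and $d_jd_{j+1}<0$. Our isolation condition is:

**(S)** The sequence $(d_i)$ contains $n_w$ steps.

It is void for $n_w=0$. Under (S), each run that is not a step has entries of a single sign.

We now define a function $f_0$ with $f_0(x_i)=\theta_i$, which is linear except at the following jumps and corners.

**Steps.** For a step $\{j,j+1\}$, the chords over $I_{j-1}$ and $I_{j+1}$ are both continued to the midpoint of $I_j$. There $f_0$ jumps by $\frac12\Delta_j(d_j-d_{j+1})$.

**Cascades.** Every other run is shortened in rounds $q=1,2,\dots$. In each round we remove the two outermost indices at every closed end. We continue as long as the run has at least two indices per closed end. A removed pair $\{i,i+1\}$ gives a corner with slope change $m$ at $t$, where
$$m=d_i+d_{i+1},\qquad t=(d_ix_i+d_{i+1}x_{i+1})/m.\tag{5}$$

**Remainders.** What is left of the run, if anything, is treated as follows.

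- One index $i$ between closed ends gives a corner at $x_i$, with slope change $d_i$.
- Two indices give one corner, by (5).
- For three indices $i-1,i,i+1$, split $d_i=\alpha+\alpha'$ in the ratio
$$\alpha:\alpha'=\sqrt{|d_{i-1}|/\Delta_{i-1}}\;:\;\sqrt{|d_{i+1}|/\Delta_i}\,.$$
Apply (5) on $I_{i-1}$ with the weights $d_{i-1},\alpha$, and on $I_i$ with the weights $\alpha',d_{i+1}$.
- One index at an open end gives no corner. The function continues linearly to the end of $[x_1,x_n]$ and is discontinuous there.

**Theorem 3 (The limit).** *Let $y\notin\mathcal C$ be regular and satisfy (S). Then the zeros of $f_\lambda''$ converge to the midpoints of the steps. Moreover $f_\lambda\to f_0$ at $x_1$ and $x_n$, and locally uniformly on the rest of $[x_1,x_n]$ with these midpoints removed.*

The proof rests on two lemmas, proved in Appendices B and C under the assumptions of the theorem. Vague convergence means convergence against continuous functions with compact support.

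**Lemma 4 (Straight pieces and steps).**

(i) *If $d_i=0$, then $f_\lambda$ converges in $C^1$, on compact subsets of $(x_{i-1},x_{i+1})$, to the line through the three fitted points.*

(ii) *For small $\lambda$, $p$ has one zero in the window of each step and no other zero. This zero tends to the midpoint. On compact subsets of the window without the midpoint, $f_\lambda\to f_0$ in $C^1$.*

For the second lemma, take a block of $r\ge1$ consecutive indices in a run of positive entries. Number them $1,\dots,r$. Call their design points $z_1,\dots,z_r$, and the two neighbouring ones $z_0$ and $z_{r+1}$. Renumber $d_i$ and $B_i$ accordingly, and put $L_i=L(z_i)$.

Let $A=A_\lambda\to\infty$. We say that the block *has level $A$* if the following three conditions hold.

- $L_0/A$ has a positive limit, and $L_i/A\to0$ for $1\le i\le r$.
- Either $L_{r+1}/A$ has a positive limit (closed right end), or $z_{r+1}=x_n$ (open right end).
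- $h\ge-\log A-O(1)$ on $[z_0,z_{r+1}]$.

**Lemma 5 (One round).** *Let the block have level $A$, and put $T=\log A$.*

(i) *If the block is too short for a removal, $g$ converges vaguely on $(z_0,z_{r+1})$ to the measure prescribed for that remainder.*

(ii) *Otherwise $g\to m\delta_s$ vaguely on $(z_0,z_3)$, where $m$ and $s$ are the slope change and the position given by (5) for the pair $\{1,2\}$. On $[z_1,z_2]$ we have $h'=O(T)$ and, uniformly,*
$$\frac hT\to\min\Big(0,\frac{x-s}{s-z_1}\Big),\qquad \frac L{T^2}\to\frac{x-s}{2m(s-z_1)^2}.\tag{6}$$
*The mirror statements hold at a closed right end. The shortened block, if not empty, has level $T^2$.*

The passage from level $A$ to level $(\log A)^2$ is the source of the iterated logarithms. We put
$$T_1=\log(1/\lambda),\qquad T_{q+1}=2\log T_q .$$

**Proof of Theorem 3:** Lemma 4 deals with the steps and with the indices where $d_i=0$. Consider any other run. After a reflection and a change of sign, we may assume that its entries are positive and its left end is closed. By Lemma 2 it has level $1/\lambda$. Apply Lemma 5 repeatedly; in round $q$ we have $T=T_q$. This gives the vague limit of the nonnegative function $g$ on the whole window.

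Each interval into which the midpoints cut $(x_1,x_n)$ contains a design point with $d_i=0$. There $f_\lambda$ and $f_\lambda'$ converge, and integrating twice proves the claim. ∎

**Theorem 6 (Shape and width of the corners).** *There is exactly one positive probability density $\Gamma$ on $\mathbb R$ with*
$$(\log\Gamma)''(\xi)=\tfrac12\,\xi\,\Gamma(\xi),\qquad (\log\Gamma)'(+\infty)=0 .$$
*It satisfies $(\log\Gamma)'(-\infty)=1$, and $\Gamma(\xi)\sim6\xi^{-3}$ as $\xi\to+\infty$.*

*Under the assumptions of Theorem 3, let the pair $\{i,i+1\}$ be removed at a left end in round $q$. Take $m,t$ from (5), and put $a=T_q/(t-x_i)$. Then there are points $t_\lambda\to t$ such that*
$$\sup_{x\in I_i}\Big|\frac{f_\lambda''(x)}{ma}-\Gamma\big(a(x-t_\lambda)\big)\Big|\to0 .$$
*In particular,*
$$\max_{I_i}|f_\lambda''|\sim|m|\,a\max\Gamma,\qquad \liminf\,T_q\max_{I_i}|f_\lambda-f_0|>0 .$$
*The mirror statement holds at a right end.*

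**Proof:** *Convergence.* Let $m>0$. By (6), $L=\beta(x-t_\lambda)$ on $I_i$, where $t_\lambda\to t$ and $\beta m/a^2\to\frac12$. Put
$$H_\lambda(\xi)=h(t_\lambda+\xi/a)+\log\frac{p(t_\lambda)}{ma}.$$
By (2), $H_\lambda''=\kappa_\lambda\,\xi e^{H_\lambda}$. Here $\kappa_\lambda\to\frac12$ locally uniformly, and $\kappa_\lambda$ lies between two positive constants on the whole rescaled interval.

By Lemma 5, $H_\lambda'$ is bounded. It is monotone on either side of $0$, so
$$\int|\xi|e^{H_\lambda}\le C\int|H_\lambda''|=O(1).$$
Thus the functions $e^{H_\lambda}$ are tight, and $\int_{I_i}g\to m$ shows that their mass tends to $1$. Since the $H_\lambda$ are uniformly Lipschitz, $e^{H_\lambda}$ is bounded, and it is uniformly small for large $|\xi|$. Along a subsequence, $H_\lambda\to H$ locally in $C^2$, with $H''=\frac12\xi e^H$ and $\int e^H=1$.

On $(0,\infty)$, $H'$ increases to a limit $-b\le0$. Suppose that $b>0$, so that $H(X)\le H(0)-bX$. Choose $X$ so large that
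$$\sup\kappa_\lambda\cdot\int_X^\infty\xi\, e^{H(X)+1-b(\xi-X)/2}\,d\xi<b/4 .$$
For small $\lambda$ we have $H_\lambda'(X)<-3b/4$ and $H_\lambda(X)\le H(X)+1$. The equation then prevents $H_\lambda'$ from reaching $-b/2$ anywhere to the right of $X$. This contradicts the first limit in (6). Hence $b=0$.

*Uniqueness.* The scaling $H\mapsto H(\sigma\,\cdot)+3\log\sigma$ preserves the equation and multiplies $\int e^H$ by $\sigma^2$. Given two solutions, rescale one so that they agree at $0$. If their slopes there differed, their difference would be, up to sign, convex and increasing on $(0,\infty)$. That is impossible, because both slopes tend to $0$. So the solutions coincide, and equality of mass forces $\sigma=1$. The convergence therefore holds without passing to subsequences.

*Tails.* The function $V=H-\log(6\xi^{-3})$ satisfies
$$V''=3\xi^{-2}(e^V-1),\qquad V(0+)=-\infty,\qquad V'(\infty)=0 .$$
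If $V$ reached $0$, it would do so with positive slope and be convex afterwards, which is impossible. So $V$ is negative, concave and increasing. A negative limit would give $V'\ge c/\xi$, which is impossible as well. Hence $V\to0$.

On the left, $H$ is concave, so $e^H$ decays exponentially. Integrating $(H'^2-\xi e^H)'=-e^H$ over $\mathbb R$ gives $H'(-\infty)=1$.

Finally, compare second differences at $t$ with a small spacing $\delta$. That of $f_0$ is $m\delta$, and that of $f_\lambda$ is at most $Ca\delta^2$. The choice $\delta=m/(2Ca)$ gives the lower bound on the error. ∎

**The Two Examples.** In the first example,
$$\theta=y+\tfrac16(1,-2,1,0,\dots,0),\qquad (d_i)=(0,\tfrac43,\tfrac{13}6,2,2,\dots).$$
Indeed, this is the projection of $y$ on the half-space $d_2(\vartheta)\ge0$, and it is convex. Its squared distance from $y$ is $1/6$, while that of any concave vector is at least $2/3$. Also $\Lambda_2=1/12$, so $y$ is regular. Round $q$ removes $\{2q+1,2q+2\}$. For $q\ge2$ the corner lies at $2q+\frac32$, and the peak of $f_\lambda''$ is asymptotic to $8T_q\max\Gamma$.

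In the second example, $d(y)=(-2,6,-6,2)$. Every vector at squared distance less than $6$ from $y$ has $d_3>0>d_4$. If it lies in $\mathcal C$, it must have $d_2\ge0\ge d_5$. Projection on these two constraints gives $\theta=\frac13(1,1,1,14,14,14)$, at squared distance $4/3$. The data are regular, and $\{3,4\}$ is a step.

Neither example is exceptional. Near regular data, $\theta$ and $\Lambda$ change little, so by Lemma 2(i) the sign pattern of $(d_i)$ does not change. The assumptions of Theorem 3 therefore define an open set.

## 4 Summary

Bounding the number of inflection points does not keep the Wp smoother smooth as $\lambda\to0$. For almost all data, smoothness survives only if the data can be interpolated. Under (S), and so for almost all such non-interpolable data when $n_w=0$, the limit is piecewise linear even where the data are fitted exactly. One violation of convexity is passed on from corner to corner.

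The approach is very slow. For $\lambda=10^{-300}$ we have $T_1\approx691$, $T_2\approx13$ and $T_3\approx5$, so the later corners could easily be missed in computations.

Two questions remain open. When (S) fails, Theorem 1 excludes a smooth limit, but we have not determined the limit. In the interpolating case, we have not shown that the least penalized interpolant is unique.

## Appendix A  Best Fitting Values and the Differential Equation

We prove Lemma 2, after three preliminary facts.

*Attainable values.* By (1), the values of any $f\in\mathcal F$ lie in $\mathcal C$. Conversely, let $\vartheta\in\mathcal C$ have no zero slope change, and choose $p$ with $p(x_i)d_i(\vartheta)>0$ for all $i$. The vectors $d(f)$ with $f''=pe^h$ form a convex cone. Concentrating $e^h$ near the design points shows that its closure contains the orthant of $d(\vartheta)$. By convexity the cone contains the open orthant, so $\vartheta$ is attained. Such vectors $\vartheta$ are dense in $\mathcal C$.

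*Compactness.* Consider a sequence in $\mathcal F$ with bounded penalty and bounded values at the design points. Along a subsequence, $p$ converges, and $h-h(x_1)$ converges uniformly and weakly in $H^1$. If $h(x_1)\to+\infty$, division by $e^{h(x_1)}$ yields a member of $\mathcal F$ with all $d_i=0$. By (1) its second derivative has $n-2>n_w$ zeros, which is impossible. So a subsequence converges in $C^2$, either to a straight line or to some $f\in\mathcal F$ with $R[f]\le\liminf R$.

*An expansion.* Let $y-\vartheta$ be orthogonal to the values of all linear functions. Define $\Lambda^\vartheta$ like $\Lambda$, with $\vartheta$ in place of $\theta$. It vanishes at $x_1$ and $x_n$. Taylor's formula gives $\sum_i(y_i-\vartheta_i)b(x_i)=-2\int\Lambda^\vartheta b''$ for smooth $b$. Hence, for every vector $b$,
$$\tfrac12|y-\vartheta-b|^2=\tfrac12|y-\vartheta|^2+2\sum_i\Lambda^\vartheta(x_i)\,d_i(b)+\tfrac12|b|^2.\tag{7}$$
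This applies to $\theta$ and to the values of $f_\lambda$.

**Proof of Lemma 2:** Let $Z=\{i:d_i=0\}$. Then $\theta$ is the orthogonal projection of $y$ on the subspace where the slope changes in $Z$ vanish. For fixed $Z$ and $i\in Z$, $\Lambda_i$ is a nonzero linear function of $y$. Also, the distances to two different subspaces agree only on a proper quadric. So the irregular data form a null set.

(i): A nonzero $d_i$ can be varied in both directions within $\mathcal C$. A zero $d_i$ can be given the sign of a nonzero neighbour, and it can be given either sign if all slope changes vanish. Apply (7) and regularity.

(ii): By density, $\inf J_\lambda\to\frac12|y-\theta|^2$. By (i), this is smaller than the loss of any straight line. Compactness gives a minimizer for small $\lambda$, and uniqueness of $\theta$ gives the convergence.

(iii): Replace $h$ by $h+\epsilon\chi$. By (7), $\int Lg\chi+\int h'\chi'=0$ for all $\chi\in H^1$, which gives (2). The convergence of $\lambda L$ follows from (ii).

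(iv): Put $k=(-\log A-h)_+$. The boundary terms vanish, so
$$\int_u^vk'^2=\int_u^vh''k\le\int_u^vke^{-k}\le v-u .$$
Since $k$ has a zero, $k\le v-u$. For (3), note that $|Lp|=O(1/\lambda)$, and that $\max h\ge-O(1)$ by (i) and (ii). ∎

## Appendix B  Straight Pieces and Steps

**Proof of Lemma 4:** Write $f=f_\lambda$ and $T=\log(1/\lambda)$. By (1), for small $\lambda$, $g$ changes sign in the window of each step $\{j,j+1\}$, from the sign of $d_j$ to that of $d_{j+1}$. These $n_w$ windows are disjoint. So each contains one simple zero, and there are no other zeros.

(i): Let $d_i=0$, and let $\ell$ be the line in question. We have $g(x_i)\ne0$; say $g(x_i)>0$. Let $[u,v]$ be the largest subinterval of $[x_{i-1},x_{i+1}]$ around $x_i$ on which $g\geq0$.

If $v<x_{i+1}$, then $\{i+1,i+2\}$ is a step with $d_{i+1}>0$, and $f$ is concave on $[v,x_{i+2}]$. Comparison with the chord over $I_{i+1}$ gives
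$$f(v)-\ell(v)\le-c\,(x_{i+1}-v)+o(1)$$
with a constant $c>0$. This also holds if $v=x_{i+1}$. In the same way,
$$f(u)-\ell(u)\le-c\,(u-x_{i-1})+o(1).$$

Suppose that $v$ stayed away from $x_{i+1}$ along a sequence. Then $f-\ell\le-c'(x-x_{i-1})+o(1)$ would hold at $u$ and $v$, for some $c'>0$. By convexity it would hold at $x_i$, contradicting $f(x_i)\to\theta_i$. So $v\to x_{i+1}$, and likewise $u\to x_{i-1}$. Convexity now gives $f\to\ell$ uniformly on $[u,v]$, and (i) follows.

(ii): Consider a step with $d_j>0>d_{j+1}$. Let $w$ be its zero, $\bar x$ the midpoint of $I_j$, and $\ell_\pm$ the continued chords over $I_{j\pm1}$. By the proof of (i), the distance from $w$ to $I_j$ tends to zero.

*Bounds on $h$.* By convexity and (i), $f\ge\ell_--o(1)$ on $[x_{j-1},w]$. Likewise $f\le\ell_++o(1)$ on $[w,x_{j+2}]$. So $f(w)$ is bounded, and hence $f$ is bounded on the window. On the window of any other run, $f$ is convex or concave and has bounded values at three or more design points. The remaining intervals are covered by the proof of (i). Thus $f$ is bounded on $[x_1,x_n]$.

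Since $R[f]=O(1/\lambda)$, there is an interval of length $c\lambda$ on which $h\ge\max h-1$ and $|p|\ge(c\lambda)^{n_w}$. A second difference of $f$ there gives $\lambda^{n_w+2}e^{\max h}=O(1)$. With (3), $\|h\|_\infty=O(T)$.

For smooth $\zeta$ supported inside $I_{j-1}$ or $I_{j+1}$, it follows that $\int Lg\zeta=\int h\zeta''=O(T)$. On the support, $Lp\ge c/\lambda$ by Lemma 2. Hence every fixed subinterval of $I_{j-1}$ or $I_{j+1}$ contains a point with
$$e^h=O(\lambda T),\qquad\text{and so}\qquad h\sim-T.\tag{8}$$
Choose such points $u$ and $v$ in the middle thirds of $I_{j-1}$ and $I_{j+1}$. By (i), $\int_u^vB_ig\to d_i$ for $i=j,j+1$.

*A competitor.* Fix a small $\eta>0$. There is a smooth $G>0$ on $U=[\bar x-\eta,\bar x+\eta]$ with
$$\int_U(\bar x-x)G=d_j+d_{j+1},\qquad\int_U(\bar x-x)^2G=\tfrac12\Delta_j(d_j-d_{j+1})>0 .$$
Indeed, the attainable pairs form a convex cone that is dense in the upper half-plane, and so contains its interior. Equivalently, $\int_UB_i\,(\bar x-x)G=d_i$ for $i=j,j+1$.

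Move the zero from $w$ to $\bar x$, to obtain a polynomial $\tilde p$. Define a continuous $\tilde h$, and $\tilde g=\tilde pe^{\tilde h}$, as follows.

- Outside $(u,v)$, put $\tilde h=h+\log\frac{x-w}{x-\bar x}$. Then $\tilde g=g$ there.
- On $[u,x_j]$ and on $[x_{j+1},v]$, let $\tilde h$ be constant.
- On $U$, put $\tilde g=(\bar x-x)(G+\epsilon)$, with $\epsilon$ supported inside $U$.
- On the two remaining intervals, let $\tilde h$ be linear.

By (8), the mass of $|\tilde g|$ on $[u,v]\setminus U$ tends to zero. We can therefore choose $\epsilon\to0$ in $C^1$ so that the slope changes at $j$ and $j+1$ are exactly those of $f$.

Only the slope changes at $j-1$ and $j+2$ are altered. The first changes by $O(\lambda T)-\delta$, where
$$\delta=\int_u^{x_j}B_{j-1}g=\frac1{\Delta_{j-1}}\int_u^{x_j}\big(f'(x)-f'(u)\big)\,dx\to0 .$$
We claim that $\delta\ge0$. On the convex part of $[u,x_j]$ we have $f'\ge f'(u)$. If $w<x_j$, then on $[w,x_j]$ the derivative is at least the slope of the chord over $I_j$. That slope exceeds $f'(u)$ by $d_j+o(1)$, which proves the claim.

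Since $\Lambda_{j-1}>0$, the resulting term in (7) is at most $O(\lambda T)-c\delta+O(\delta^2)$. The right side of the step is symmetric. So, with a suitable linear part, the competitor raises the loss by at most $O(\lambda T)$.

Outside $(u,v)$ the penalty changes by $O(T)$, by partial integration and $\|h\|_\infty=O(T)$. Inside, the new penalty is asymptotic to $2T^2/(\frac12\Delta_j-\eta)$. Minimality of $f$, followed by $\eta\to0$, gives
$$\limsup T^{-2}\int_u^vh'^2\le4/\Delta_j .$$

*Conclusion.* Let $\varphi$ be a uniform subsequential limit of $h/T$ on the limit of $[u,v]$. By (8), $\varphi\le-1$ outside the interior of $I_j$. If $\varphi(x)\ge0$, then
$$\frac1{x-x_j}+\frac1{x_{j+1}-x}\le\int\varphi'^2\le\frac4{\Delta_j},$$
which forces $x=\bar x$. Hence $g\to0$ locally uniformly away from $\bar x$. With (i), $f$ tends to $\ell_-$ on the left of $\bar x$ and to $\ell_+$ on the right.

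This limit is discontinuous, so $f$ cannot be convex or concave on a fixed neighbourhood of $\bar x$ along any sequence. Therefore $w\to\bar x$. ∎

## Appendix C  One Round of the Cascade

**Proof of Lemma 5:** We pass to subsequences freely, since all limits in the statement will be identified uniquely. Let $W=(z_0,z_{r+1})$. The *core* is $[z_1,z_r]$ if the right end is closed, and $[z_1,z_{r+1})$ if it is open. The one or two remaining open intervals of $W$ are the *flanks*.

*1. Two identities.* By Lemma 4, $p$ is bounded below by a positive constant on $\overline W$. It is also positive on the support of $B_0$, and of $B_{r+1}$ at a closed right end. The slope changes of $f_\lambda$ are bounded. So $g$ has bounded mass on $W$, except possibly near an open end.

Let $\mu$ be the vague limit of $g$ on $W$. Then $\int B_i\,d\mu=d_i$ for $1\le i\le r$, except that for $i=r$ some mass might be lost at an open end.

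The bound on the mass and the lower bound on $h$ give $\int_K|h|=O(T)$ for compact $K\subset W$. From (2),
$$h'''=L'g+h''(h'+p'/p).$$
Partial integration now gives, for smooth $\zeta$ with compact support in $W$,
$$\int Lg\zeta=O(T),\qquad\int L'g\zeta=\tfrac12\int h'^2\zeta'+O(T).\tag{9}$$

The function $L$ changes sign at most once between successive $z_i$. Let $F$ be the finite set formed by the $z_i$ and the limits of these sign changes. On compact subintervals of $W\setminus F$, $h$ is convex or concave for small $\lambda$. So $h$, $h'$ and $\int|h''|$ are $O(T)$ there.

Call $\zeta$ *admissible* if $0\le\zeta\le1$ and $\zeta'$ vanishes near $F$. For such $\zeta$, the second integral in (9) is $O(T^2)$.

At an open end, (2) gives
$$h'(v)=-L_r\int_v^{z_{r+1}}B_rg,\qquad v\ge z_r.\tag{10}$$
Taking $v\notin F$, we see that *no mass is lost if $|L_r|/T\to\infty$*.

On compact subsets of a flank, $L\ge cA$. By (9), the mass of $g$ there is $O(T/A)$, so $\mu$ vanishes on the flanks. This settles the case of one index between closed ends, which we now exclude.

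*2. The bound $M:=\max_{1\le i\le r}|L_i|=O(T^2)$.* On the left flank, $-L'/A$ has a positive limit. On the core, $L'=O(M)$. For admissible $\zeta$ supported in $(z_0,z_2)$, the second identity in (9) therefore gives
$$A\int_{z_0}^{z_1}g\zeta=O(M+T^2).\tag{11}$$

Suppose that $M/T^2\to\infty$, with the maximum attained at $i$. Let $\bar L=\lim L/M$ on the core. By (9), $\bar L\mu=0$ in the interior of the core, and $\bar L'\mu=0$ on each interval $(z_k,z_{k+1})$ of the core. So such an interval has no mass unless $\bar L$ vanishes identically on it.

Since $|\bar L(z_i)|=1$, the two open intervals next to $z_i$ have no mass. By (10), none is lost if $i=r$. Thus $\mu(\{z_i\})=d_i>0$, and $z_i$ cannot be interior to the core. By symmetry we may take $i=1$.

Fix a $\zeta$ in (11) that equals $1$ near $z_1$. For small $\eta$, let $0\le\zeta_\eta\le1$ be smooth, supported within $\eta$ of $z_1$, with $\zeta_\eta(z_1)=1$. On its support, $|L-L_1|\le C\eta A$ to the left of $z_1$, and $|L-L_1|\le C\eta M$ to the right. The first identity in (9), together with (11), gives
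$$M\big(d_1+o(1)\big)\le C'\eta M+O(T),$$
where $C'$ does not depend on $\eta$. This is a contradiction for small $\eta$.

*3. The limit of $h/T$.* By part 2, and by (11) and its mirror image,
$$\int_K(|L|+|L'|)\,g=O(T^2)\qquad\text{for compact }K\subset W.$$
The function $E=\frac12h'^2-h''$ satisfies $E'=-L'g-Lg\,p'/p$. It is $O(T^2)$ at some point of any fixed compact subinterval of $W\setminus F$. Hence $E=O(T^2)$ locally uniformly on $W$.

On an interval whose ends are not in $F$, the maximum of $|h'|$ is attained at an end, or at a point where $h''=0$ and so $h'^2=2E$. It follows that $h'=O(T)$ locally uniformly on $W$.

Thus $h/T$ converges locally uniformly to some $\varphi$. By piecewise convexity, $h'/T\to\varphi'$ almost everywhere, and the convergence is locally bounded. The Lipschitz bound shows that $e^{h(x)}$ is at most $CT$ times the mass of $g$ near $x$. So $\varphi\le0$ on $W$, and $\varphi=-1$ on the flanks.

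Where $\varphi<0$, $g$ is exponentially small in $T$. There $\mu$ vanishes. Within the core we also have $h''=Lg\to0$ there, so $\varphi$ is linear on each such interval.

*4. One index at an open end.* Here (10), at $v=z_1$, gives $L_1=O(T)$, because the integral tends to $d_1$ by (11). By (9), $\varphi'^2$ is then constant on $(z_1,z_2)$. By (10), $h$ is monotone there, so $\varphi$ is linear. As $\varphi(z_1)=-1$ and $\varphi\le0$, we get $\varphi<0$ on $W$. Hence $\mu=0$, as claimed.

*5. Two or more indices.* Since $d_1>0$, $\mu$ has mass in $(z_1,z_2)$, so $h\ge-O(1)$ somewhere in this interval. At a closed right end the same holds in $(z_{r-1},z_r)$. On the core $|Lp|=O(T^2)$, and Lemma 2(iv) gives
$$h\ge-2\log T-O(1)\tag{12}$$
on $[z_2,z_{r-1}]$ for a closed right end, and on $[z_2,z_{r+1}]$ for an open one.

By part 3, $\varphi$ rises linearly from $-1$ at $z_1$ to $0$ at some $s\in(z_1,z_2)$. For an open right end it then remains $0$. For a closed one it remains $0$ up to some $t\in(z_{r-1},z_r)$, and falls linearly to $-1$ at $z_r$.

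Now let $\bar L=\lim L/T^2$ on the core. By (9), $\bar L\mu=0$ in the interior of the core. Moreover, on the intervals $(z_k,z_{k+1})$ of the core,
$$\bar L'\mu=\frac{\delta_s}{2(s-z_1)^2}-\frac{\delta_t}{2(z_r-t)^2},\tag{13}$$
where the last term is absent for an open end.

*Two indices between closed ends.* The left side of (13) has a single sign, so $s=t$. Thus $\mu$ is one atom, and its two moments give (5).

In all other cases, $(z_1,z_2)$ contains $s$ but not $t$. By (13), $\mu=m\delta_s$ on this interval, with $m>0$. Since $\bar L(s)=0$, we obtain (6). In particular $\bar L(z_2)>0$, so $\mu(\{z_2\})=0$. Also $mB_1(s)=d_1$.

*Three indices between closed ends.* By symmetry $\mu=m\delta_s+m'\delta_t$. Put $\alpha=mB_2(s)$ and $\alpha'=m'B_2(t)$, so that $\alpha+\alpha'=d_2$. Computing $\bar L(z_2)$ from the left and from the right gives
$$\frac{d_1}{2\alpha^2(z_2-z_1)}=\frac{d_3}{2\alpha'^2(z_3-z_2)}.$$
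This is the prescribed splitting, and (i) is proved.

*Blocks long enough for a removal.* By (13), $\bar L'\mu=0$ on every interval $(z_k,z_{k+1})$ of the core that contains neither $s$ nor $t$. As in part 2, such an interval has no mass unless $\bar L\equiv0$ on it.

This applies to $(z_2,z_3)$, which thus has no mass. If $r=2$, no mass is lost, by (10) and $\bar L(z_2)>0$. Hence $mB_2(s)=d_2$, and $m,s$ are given by (5).

Finally, let $i$ belong to the shortened block, and suppose that $\bar L(z_i)\ne0$. Then $\mu$ vanishes at $z_i$ and on both adjacent open intervals. No mass is lost if $i=r$, by (10). This contradicts $d_i>0$, so $L_i/T^2\to0$.

On the other hand, $L_2/T^2$ has a positive limit, and so has $L_{r-1}/T^2$ at a closed right end. Together with (12), this says that the shortened block has level $T^2$. ∎
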